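\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PPADS}{\mathsf{PPADS}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\dv}{\operatorname{div}}

\title{A Dichotomy for High-Precision Correlated Equilibria\\ in Tame Nonlinear Polymatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the variants of polymatrix games in which a player's utility is a fixed \emph{tame} function $\phi$ of the sum of their edge payoffs. Tame functions include all continuous semialgebraic functions defined over $\mathbb{Q}$. If $\phi$ is analytic in the interior of its domain, an explicit $\eps$-correlated equilibrium can be computed in time polynomial in the input size and $\log(1/\eps)$. Otherwise the problem is $\PPADS$-hard, even for coarse correlated equilibria and a constant number of actions. Thus, within this family and unless $\PPADS$ is easy, a high-precision form of the polynomial expectation property is necessary as well as sufficient, which addresses a question of Dai \cite{dai}. We also rule out sampling in the hard case. In particular, the variant whose utility is the maximum of zero and the sum has no polynomial correlated equilibrium scheme in the sense of Papadimitriou and Roughgarden \cite{pr}, unless every $\PPADS$ problem with a unique solution can be solved in randomized polynomial time. The hardness results require payoffs written in binary and an error that is zero or exponentially small.
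\end{abstract}

\section{Background}

Papadimitriou and Roughgarden \cite{pr} showed that correlated equilibria of a succinct game are easy to find whenever its expected utilities are easy to compute. This paper concerns what happens when they are not. We first review the definitions and the earlier results.

\subsection{Succinct Games and Correlated Equilibria}

A succinct game is specified by an input $z$, which determines players $1,\dots,n$, action sets $S_p$ of size at most $m$, and efficiently computable utilities $u_p$. It has \emph{polynomial type} if $n$ and $m$ are polynomial in $|z|$. All games constructed or solved in this paper have polynomial type. For $i,j\in S_p$ and a profile $s$, put
\[
r_{pij}(s)=\one[s_p=i]\,\bigl(u_p(j,s_{-p})-u_p(s)\bigr).
\]
A distribution over profiles is an \emph{$\eps$-correlated equilibrium} ($\eps$-CE) if $\E\, r_{pij}\le\eps$ for all $p,i,j$. It is an \emph{$\eps$-coarse correlated equilibrium} ($\eps$-CCE) if $\E[u_p(j,s_{-p})-u_p(s)]\le\eps$ for all $p,j$. Every $\eps$-CE is an $m\eps$-CCE, and a CE is a $0$-CE.

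A distribution is \emph{explicit} if it is given as a list of profiles with rational probabilities. A \emph{polynomial correlated equilibrium scheme} asks for less: it is a randomized polynomial-time algorithm that outputs one profile, distributed according to a CE.

\subsection{Polynomial Expectation Property}

A class of games has the \emph{polynomial expectation property} if $\E_{s\sim x}u_p(s)$ can be computed exactly, in polynomial time, for every rational product distribution $x$. The following is the main result of \cite{pr}, in the form proved by Jiang and Leyton-Brown \cite{jlb} after a precision issue was identified in \cite{spo}.

\begin{theorem}[\cite{pr,jlb}]\label{thm:pr}
For games of polynomial type with the polynomial expectation property, an explicit CE can be computed in polynomial time.
\end{theorem}

We say that a class has the \emph{high-precision expectation property} if $\E_{s\sim x}u_p(s)$ can be computed to within $\eps$ in time polynomial in $|z|$, the size of $x$, and $\log(1/\eps)$.

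\subsection{Known Lower Bounds}

When utilities are available only through queries at pure profiles, an exact CE requires exponentially many queries \cite{bb,hn}. These bounds do not apply to a class of games whose description the algorithm can read. Anagnostides et al.\ \cite{adf1,adf2} recently proved hardness, and then $\PPAD$-hardness, of correlated equilibria in games with continuous strategy sets, including multilinear games on polytopes. Those games are not of polynomial type.

\subsection{Total Search Problems}

An instance of \textsc{Sink} consists of circuits $\mathsf S,\mathsf P$ on binary strings of a given length. There is an arc $x\to y$ if $x\ne y$, $\mathsf S(x)=y$ and $\mathsf P(y)=x$. The all-zero vertex has an outgoing arc and no incoming arc. The task is to find a \emph{sink}: a vertex with an incoming arc and no outgoing arc. This problem is complete for the class $\PPADS$, which contains $\PPAD$ \cite{pap,beame}.

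In \textsc{Unanimous Sink} we are also given a circuit $\mathsf A$ with one output bit. We are promised that $\mathsf A$ takes the same value on all sinks, and must find that value. Any $\PPADS$ problem reduces to \textsc{Unanimous Sink}, one output bit at a time, on its instances with a unique solution. Examples are the values of simple stochastic games, the linear complementarity problem for P-matrices, and fixed points of piecewise linear contractions \cite{fgms}. Another is the family of single-line instances of Bitansky, Paneth and Rosen \cite{bpr}, which is hard assuming subexponentially secure indistinguishability obfuscation and injective one-way functions.

\subsection{Polymatrix Games with a Utility Function}

Fix $\phi:[0,1]\to\mathbb R$. A \emph{$\phi$-Polymatrix} game is given by rational edge payoffs $U_{pq}(s_p,s_q)$, written in binary. The \emph{wealth} and the utility of player $p$ are
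\[
W_p(s)=\sum_{q\ne p}U_{pq}(s_p,s_q),\qquad u_p(s)=\phi(W_p(s)).
\]
We require $W_p(s)\in[0,1]$ for all $s$, which can be checked in polynomial time. Edge payoffs may be negative. These are polymatrix games played for money by players who need not be risk neutral.

We call $\phi$ \emph{tame} if it is continuous and satisfies the following.
\begin{enumerate}
\item[(T1)] It is real analytic outside a finite set of algebraic numbers.
\item[(T2)] There is an integer $D\ge1$ such that, on each side of each point $\tau$ (within $[0,1]$), the value $\phi(\tau\pm h)$ is a convergent power series in $h^{1/D}$ for small $h\ge0$.
\item[(T3)] For rational $t$, the value $\phi(t)$ can be computed to within $\eps$ in time polynomial in the size of $t$ and $\log(1/\eps)$.
\end{enumerate}
Continuous semialgebraic functions defined over $\mathbb Q$ are tame, by Puiseux's theorem and root isolation. So are $\log(1+t)$ and $-e^{-t}$. Throughout, constants hidden by $O(\cdot)$ depend only on $\phi$.

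\section{A Dichotomy for $\phi$-Polymatrix Games}

Papadimitriou and Roughgarden \cite{pr} asked whether a correlated equilibrium scheme survives when linearity of expectation is lost. Their test case replaced the sum of the edge payoffs by the maximum. Dai \cite{dai} showed that this variant has the polynomial expectation property after all, so the underlying question remained. He asked which other nonlinear payoff functions, convex ones in particular, can be handled, and how far the expectation property is necessary. We answer both questions for tame functions of the sum.

\begin{theorem}\label{thm:main}
Let $\phi$ be tame.
\begin{enumerate}
\item Suppose $\phi$ is analytic on $(0,1)$. Then $\phi$-Polymatrix has the high-precision expectation property, and an explicit $\eps$-CE can be computed in deterministic time polynomial in $|z|$ and $\log(1/\eps)$. If $\phi$ maps rationals to rationals and can be evaluated exactly in polynomial time, then an explicit exact CE can be computed in polynomial time.
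\item Suppose $\phi$ is not analytic on $(0,1)$. Then there is a constant $m_\phi$ such that the following hold for $\phi$-Polymatrix games with at most $m_\phi$ actions per player.
\begin{enumerate}
\item Computing an explicit $\eps$-CCE, with $\eps>0$ given in binary, is $\PPADS$-hard.
\item From an instance of \textsc{Unanimous Sink} one can construct in polynomial time a game, a rational $\eps>0$, and a labeling of one player's actions by $0$ and $1$, such that in \emph{every} $\eps$-CCE the label of that player's action is the correct answer with probability at least $0.9$.
\end{enumerate}
\end{enumerate}
\end{theorem}

For example, $\sqrt t$ and $\log(1+t)$ are easy. Limited liability $\max(0,t-\frac12)$, a budget cap $\min(t,\frac12)$, and even the twice continuously differentiable function $\max(0,t-\frac12)^3$ are hard. Part 2(b) does not depend on how an equilibrium is represented, so it applies to schemes.

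\begin{corollary}\label{cor:scheme}
The variant of polymatrix games with utilities
\[
u_p(s)=\max\Bigl(0,\ \sum_{q\ne p}U_{pq}(s_p,s_q)\Bigr)
\]
has no polynomial correlated equilibrium scheme, unless \textsc{Unanimous Sink} can be solved in bounded-error randomized polynomial time. The same holds for $\phi$-Polymatrix whenever $\phi$ is tame and not analytic on $(0,1)$.
\end{corollary}

\begin{proof}
A CE is an $\eps$-CCE, so by part 2(b) one sample gives the answer with probability at least $0.9$. For the displayed variant, take $\phi(t)=\max(0,t-\frac12)$ and subtract $\frac12$ from one edge payoff table of each player.
\end{proof}

\begin{corollary}\label{cor:nec}
Assume that \textsc{Sink} has no deterministic polynomial-time algorithm. For tame $\phi$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\phi$ is analytic on $(0,1)$;
\item[(ii)] $\phi$-Polymatrix has the high-precision expectation property;
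\item[(iii)] explicit $\eps$-CEs of $\phi$-Polymatrix can be computed in time polynomial in $|z|$ and $\log(1/\eps)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 shows that (i) implies (ii), Lemma~\ref{lem:eah} below that (ii) implies (iii), and part 2(a) that (iii) implies (i).
\end{proof}

The original, exact property is not necessary even in this family; see Section~\ref{sec:nec}.

\section{High-Precision Expectation Property for Analytic Utilities}

In this section $\phi$ is tame and analytic on $(0,1)$, and we prove part 1 of Theorem~\ref{thm:main}.

\subsection{Computing Expected Utility}

Once a player's action is fixed, their wealth is a sum of independent variables, which may take exponentially many values. Algorithm~\ref{alg:exp} adds the variables one at a time. After each addition it replaces the current distribution by one with few atoms and the same local moments. The neighborhoods shrink near the endpoints, where $\phi$ may be singular. Moment-preserving compression is known as recombination \cite{ll}, and the choice of neighborhoods is borrowed from the fast multipole method \cite{gr}. Li and Deshpande \cite{ld} approximate expected utilities of sums by a different method, based on exponentials.

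There are constants $B$ and $c\in(0,\frac12]$, with $c$ rational, such that
\begin{equation}\label{eq:disc}
\text{for each $t\in(0,1)$, $\phi$ extends holomorphically to $|w-t|<c\min(t,1-t)$ with $|\phi|\le B$.}
\end{equation}
Near the endpoints this follows from (T2), using the principal branch of the $D$th root. Elsewhere it follows by compactness.

Fix a player $p$ and an action $i$, and let $X_1,\dots,X_{n-1}$ be the edge payoffs of $p$ when the opponents follow $x$. Let $a_k$ and $b_k$ be the least and greatest values of $X_{k+1}+\dots+X_{n-1}$ over all actions of the opponents. Define
\[
\delta_k(t)=\min(t+a_k,\ 1-t-b_k).
\]
Since wealth always lies in $[0,1]$, we have $\delta_k(t)\ge0$ for every attainable value $t$ of $X_1+\dots+X_k$.

\begin{algorithm}
\caption{Approximate Expected Utility in $\phi$-Polymatrix}\label{alg:exp}
\begin{algorithmic}
\State {\bfseries Input:} game $z$, player $p$, product distribution $x$, integer $K\ge1$
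\For{$i\in S_p$}
\State $\mu\gets$ the point mass at $0$
\For{$k=1,\dots,n-1$}
\State $\mu\gets$ the convolution of $\mu$ with the law of $X_k$
\While{some atom of $\mu$ is unprocessed}
\State $t\gets$ the least unprocessed atom \Comment{the leader of a group}
\State form the group of all atoms in $[t,\ t+c\,\delta_k(t)/2]$ and mark them processed
\State move the group's mass onto at most $K$ of its atoms, keeping moments $0,\dots,K-1$
\EndWhile
\EndFor
\State $E(i)\gets\sum_t\mu(t)\phi(t)$, evaluated to within $2^{-K}$
\EndFor
\State \Return $\sum_i x_p(i)E(i)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg:exp} has error at most $(4Bn+1)2^{-K}$, and runs in time polynomial in $|z|$, the size of $x$, and $K$.
\end{lemma}

\begin{proof}
The compression of a group asks for nonnegative weights satisfying $K$ linear equations. The old weights are a solution, so we can find a basic solution, which has at most $K$ nonzero weights. All atoms remain attainable partial sums.

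Let $F_k(t)=\E\,\phi(t+X_{k+1}+\dots+X_{n-1})$. We want $F_0(0)$, and $F_{n-1}=\phi$. The $k$th convolution turns $\int F_{k-1}\,d\mu$ into the equal quantity $\int F_k\,d\mu$. Consider a group with leader $t$. If $\delta_k(t)=0$, the group is a single atom and does not change. Otherwise, by \eqref{eq:disc}, $F_k$ is holomorphic and bounded by $B$ on the disc of radius $c\,\delta_k(t)$ about $t$. By Cauchy's estimates, its Taylor polynomial of degree $K-1$ is within $2B2^{-K}$ of $F_k$ on the group. Compression preserves the integral of this polynomial. So the $k$th round changes $\int F_k\,d\mu$ by at most $4B2^{-K}$, which gives the error bound.

Let $Q$ be a common denominator of the edge payoffs. Then $t+a_k$ and $1-t-b_k$ are multiples of $1/Q$ in $[0,1]$. After a leader with $\delta_k(t)=t+a_k$, that quantity grows by a factor of at least $1+c/2$. After any other leader, $1-t-b_k$ is multiplied by at most $1-c/2$. Hence there are $O(\log 2Q)$ groups, and $O(K\log 2Q)$ atoms survive each round.

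Finally, the new weight of a retained atom $v$ is $\sum_t\mu(t)L_v(t)$, where the sum is over its group and $L_v$ is the Lagrange basis polynomial on the retained atoms of that group. The values $L_v(t)$ for one group have a common denominator of at most $Q^{K^2}$. So each round adds only a fixed polynomial number of bits to the common denominator of the weights.
\end{proof}

\subsection{From Expectations to Equilibria}

The next lemma is the argument of \cite{pr,jlb}, with the errors tracked.

\begin{lemma}\label{lem:eah}
For games of polynomial type with the high-precision expectation property, an explicit $\eps$-CE can be computed in time polynomial in $|z|$ and $\log(1/\eps)$. If the utilities are rational and exactly computable in polynomial time, an explicit exact CE can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $\tilde r(s)$ be the approximation of the vector $r(s)=(r_{pij}(s))$, to within $\eps/8$ in each coordinate, returned by a fixed algorithm. Consider the polytope of probability vectors $y$ with $y\cdot\tilde r(s)\ge\eps/2$ for all $s$.

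Given a probability vector $y$, let $x_p$ be a stationary distribution of the Markov chain on $S_p$ with rates $y_{pij}$. As observed by Hart and Schmeidler \cite{hs}, the quantity
\[
\E_{s\sim x}[y\cdot r(s)]=\sum_{p,i,j}y_{pij}\,x_p(i)\bigl(u_p(j,x_{-p})-u_p(i,x_{-p})\bigr)
\]
is then zero. Fix the players' actions one at a time. Each time, estimate the conditional expectations of $y\cdot r$ to within $\eps/(16n)$ and choose an action with the least estimate. This produces $s$ with $y\cdot r(s)\le\eps/8$, so $y\cdot\tilde r(s)<\eps/2$.

We thus have a separation oracle that rejects every point, using inequalities of polynomial size. The ellipsoid method \cite[Chapter 6]{gls} returns, in polynomial time, a list $L$ of profiles whose inequalities alone are infeasible. By the minimax theorem, some distribution on $L$ has $\E\,\tilde r_{pij}<\eps/2$ for all $p,i,j$. It is an $\eps$-CE, and we find one by linear programming.

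For the exact statement, minimize $\eta\ge0$ subject to $\E\,r_{pij}\le\eta$ over distributions on $L$. In standard form this program has at most $nm^2+1$ rows, with entries of size polynomial in $|z|$. By Cramer's rule its optimum is $0$ or at least $2^{-q(|z|)}$, for a polynomial $q$ that does not depend on $L$ or $\eps$. Taking $\eps<2^{-q(|z|)}$ makes the optimum $0$.
\end{proof}

Lemmas~\ref{lem:alg} and~\ref{lem:eah} prove part 1 of Theorem~\ref{thm:main}.

\section{Hardness for Non-Analytic Utilities}

The reduction has three steps. We first encode \textsc{Sink} in games where each player essentially tests one linear equation with large coefficients. We then show that a singular point of $\phi$ can perform such a test, if players are offered suitable lotteries. Last, we replace the lotteries by bets with additional players.

\subsection{Spike Games}

In a \emph{spike game}, each player $i$ has actions $\{0,1\}$ and utility $s_id_i$, where
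\[
d_i=-1+f_i(\ell_i(s_{-i})).
\]
Here $\ell_i$ is an affine form with integer coefficients, and $f_i:\mathbb Z\to\mathbb Q$ has at most $128$ nonzero values, which are listed. The conditions for an $\eta$-CCE are
\begin{equation}\label{eq:cce}
\E[(1-s_i)d_i]\le\eta,\qquad \E[-s_id_i]\le\eta .
\end{equation}

One form can carry many. Suppose a function of $s_{-i}$ vanishes unless a given system of integer affine equations holds and seven given integer affine forms have values in $\{0,1\}$. Suppose also that it is then determined by those seven values. Use all these forms as the digits of one integer $\ell_i$, in a base greater than twice the largest absolute value of any digit. The digits are determined by $\ell_i$, so the function equals $f_i(\ell_i)$ with at most $2^7$ nonzero values. We call this \emph{packing}.

\begin{lemma}\label{lem:spikehard}
From an instance of \textsc{Sink} and a circuit $\mathsf A$, one can construct in polynomial time a spike game, a rational $\rho>0$, and a distinguished player with action $o$, such that every $\rho$-CCE has the following properties.
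\begin{enumerate}
\item If $\mathsf A=0$ on all sinks, then $\Pr[o=0]\ge0.9$, and the support contains a profile from which a sink can be read in polynomial time.
\item If $\mathsf A=1$ on all sinks, then $\Pr[o=1]\ge0.9$.
\end{enumerate}
\end{lemma}

As in the query lower bounds of \cite{bb,hn}, we will add up incentive constraints to obtain the net outflow of a flow on the hypercube. The difficulty here is that each player must recognize all of their arcs from a single linear system. We arrange this by running a reversible computation around a ring, so that a bit is written and erased under the same global conditions.

\paragraph{The ring.}
Prefix every vertex with a $1$, add an arc from the new all-zero vertex to the old one, and leave the other new vertices isolated. The sinks are unchanged, and every arc now ends at a vertex whose first bit is $1$. Let $\sigma(x)$ be the successor of $x$, or $x$ if there is none. Let $\pi(x)$ be its predecessor, or $x$ if there is none. Then $\pi(\sigma(x))=x$ whenever $x$ is not a sink.

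By Bennett's construction \cite{bennett}, for any circuit $F$ the operation $y\gets y\oplus F(x)$ can be performed by reversible gates on at most three wires, with ancillas that start and end at zero. Let $R$ be a reversible circuit with \emph{data wires} $x$ and \emph{work wires} $y$, $q$ and the ancillas, which performs
\[
q\gets q\oplus\one[x\text{ is a sink and }\mathsf A(x)=1],\qquad y\gets y\oplus\sigma(x),\qquad x\gets x\oplus\pi(y),
\]
and then swaps $x$ and $y$. On input $(x,0)$, the data wires end at $\sigma(x)$. The work wires all end at zero unless $x$ is a sink.

A \emph{test block} has one gate for each wire. The gate is the identity map on a restricted domain: $\{0\}$ for a work wire, $\{1\}$ for the first data wire, and $\{0,1\}$ for the other data wires. The test of the first data wire comes last. Let $g_1,\dots,g_T$ be the gates of $R$ followed by two test blocks, arranged in a cycle. Each $g_j$ is an injective map on a set $V_j$ of at most eight input patterns.

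For each $j$ and $v\in V_j$ introduce a bit $s_{j,v}$, and let $N$ be the number of bits. The bits with first index $j$ form \emph{cell} $j$, whose \emph{occupancy} is $n_j=\sum_v s_{j,v}$. The cell is \emph{empty} if $n_j=0$ and \emph{filled} if $n_j=1$. For a wire $w$ of gate $j$, put
\[
\mathrm{in}_{j,w}=\sum_v v_w\,s_{j,v},\qquad \mathrm{out}_{j,w}=\sum_v g_j(v)_w\,s_{j,v}.
\]
If $j'$ is the next gate after $j$ in the cycle that acts on $w$, the equation $\mathrm{out}_{j,w}=\mathrm{in}_{j',w}$ is a \emph{link} from $j$ to $j'$. Here $j'\ne j$, since every wire is tested twice.

Let $\mathcal L_j$ be the set of links that go forward in the order $j,j+1,\dots,T,1,\dots,j-1$, and put $\mathcal L_{T+1}=\mathcal L_1$. Thus $\mathcal L_j$ contains all links out of $j$ and none into $j$, while $\mathcal L_{j+1}$ contains all links into $j$ and none out of $j$. The two sets agree on the remaining links. Call their common part $\mathcal L_j^\circ$.

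\paragraph{The arcs.}
Call $s\in\{0,1\}^N$ \emph{full} if every cell is filled. Call it \emph{$j$-ready} if cell $j$ is empty, the cells before $j$ are filled, and the cells after $j$ are either all empty or all filled. For $j$-ready $s$ and $v\in V_j$, let $s'$ be obtained from $s$ by setting $s_{j,v}=1$. We draw
\begin{itemize}
\item a \emph{write arc} $s\to s'$ if $s'$ satisfies $\mathcal L_{j+1}$;
\item an \emph{erase arc} $s'\to s$ if $s'$ is full and satisfies $\mathcal L_j$.
\end{itemize}
Let $\dv(s)$ be the out-degree of $s$ minus its in-degree. Call $s$ \emph{terminal} if $\dv(s)<0$.

Let $\mathcal A$ be the set of $s$ in which the cells of $R$ and of the second test block are filled, all links into gates of $R$ hold, and the last gate of $R$ acting on $q$ has output $1$ on $q$. This set is defined by affine equations. In any $s\in\mathcal A$, the cells of $R$ record a run on an input $(x,0)$ that ends with $q=1$. So $\mathcal A$ is empty if $\mathsf A=0$ on all sinks.

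\begin{lemma}\label{lem:ring}
We have $\dv(0)\ge1$. Every terminal $s$ has $\dv(s)=-1$ and at most $T$ ones, and its second test block records a sink $x$. If $\mathsf A(x)=1$, then $s\in\mathcal A$.
\end{lemma}

\begin{proof}
The zero vector has no incoming arc. It has a write arc that puts the all-zero pattern in cell $1$.

If $s$ is full, its incoming arcs are write arcs, one for each $j$ such that $s$ satisfies $\mathcal L_{j+1}$. Its outgoing arcs are erase arcs, one for each $j$ such that $s$ satisfies $\mathcal L_j$. So $\dv(s)=0$.

Now let $s$ be a vector that is not full and has an incoming arc, and let $j$ be its first empty cell. An incoming erase arc must erase cell $j$, which must be the only empty cell. The links out of $j$ determine $g_j(v)$, and hence $v$, so there is at most one such arc. An incoming write arc must write cell $j-1$. In that case cells $j,\dots,T$ are empty and $s$ satisfies $\mathcal L_j$, and again there is at most one such arc. If both kinds existed, then $j=T$, and the link out of $T$ would hold both with cell $T$ empty and with cell $T$ filled. This is impossible, because the output of that cell would be $0$ in one case and $1$ in the other.

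So $s$ has in-degree exactly $1$. In both cases $s$ is $j$-ready and satisfies $\mathcal L_j^\circ$. Let $v$ be the pattern formed by the outputs at the tails of the links into $j$. If $v\in V_j$, then $s$ has an outgoing write arc and is not terminal.

Suppose $v\notin V_j$, so that $j$ is a test. It cannot be in the second block, because there $v$ comes from a filled cell that performs the same test. So $j$ is in the first block. The second block is then entirely empty or entirely filled. Its outputs form a vector $(x,0)$, where $x=0$ or the first bit of $x$ is $1$. The cells of $R$ are filled and all links into them belong to $\mathcal L_j^\circ$, so they record the run of $R$ on $(x,0)$. The value $v$ is one of the outputs of this run. The first bit of $\sigma(x)$ is $1$, so the failed test is on a work wire, and $x$ is a sink. In particular $x\neq0$, so the second block is filled. If $\mathsf A(x)=1$, the run ends with $q=1$, so $s\in\mathcal A$.
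\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spikehard}]
There is one player for each bit $i=(j,v)$, and one more player with action $o$. We write $s$ for the actions of the first $N$ players and $|s|$ for the number of ones in $s$. Put $\rho=1/(100N)$. On the hypercube edge in direction $i$ specified by $s_{-i}$, let $\omega_i(s_{-i})\in\{-1,0,1\}$ be the number of write arcs minus the number of erase arcs. Define
\[
d_i=-1+(1-o)\,\rho^{-|s_{-i}|-1}\,\omega_i(s_{-i}),\qquad d_o=-1+2\rho^{-T}\,\one[s\in\mathcal A].
\]

This is a spike game. For $d_o$, pack the equations defining $\mathcal A$. The second term of $d_i$ vanishes unless the following affine equations hold: $o=0$, the other bits of cell $j$ sum to zero, $n_1=\dots=n_{j-1}=1$, $n_{j+1}=\dots=n_T$, and the links $\mathcal L_j^\circ$. Consider also the forms $n_{j+1}$ (replaced by $1$ if $j=T$), the outputs at the tails of the links into $j$, and the inputs at the heads of the links out of $j$. There are at most seven of them, and the term vanishes unless they all lie in $\{0,1\}$. They then determine both $\omega_i$ and $|s_{-i}|=j-1+(T-j)n_{j+1}$. None of these equations or forms involves $s_i$, so packing applies.

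Now set $\Psi=\sum_i\bigl(\rho(1-s_i)-s_i\bigr)d_i$, where the sum is over the first $N$ players. By \eqref{eq:cce}, every $\rho$-CCE has $\E\Psi\le N\rho(1+\rho)\le0.02$. On the other hand, $|s_{-i}|=|s|-s_i$, so
\[
\Psi=|s|-\rho(N-|s|)+(1-o)\,\rho^{-|s|}\dv(s).
\]
The first two terms together are at least $\one[s\ne0]-0.01$. By Lemma~\ref{lem:ring}, we have $\rho^{-|s|}\dv(s)\ge\one[s=0]-\rho^{-T}\one[s\text{ is terminal}]$. Hence
\[
\Psi\ge(1-o)\bigl(1-\rho^{-T}\one[s\text{ is terminal}]\bigr)-0.01.
\]
Taking expectations gives
\begin{equation}\label{eq:key}
\Pr[o=0]\le0.03+\rho^{-T}\Pr[o=0\text{ and }s\text{ is terminal}].
\end{equation}

If $\mathsf A=0$ on all sinks, then $d_o=-1$ everywhere, and \eqref{eq:cce} gives $\Pr[o=1]\le\rho\le0.01$. By \eqref{eq:key}, the support contains a terminal $s$, which records a sink.

If $\mathsf A=1$ on all sinks, then every terminal $s$ lies in $\mathcal A$. The constraint $\E[(1-o)d_o]\le\rho$ gives
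\[
2\rho^{-T}\Pr[o=0\text{ and }s\text{ is terminal}]\le\Pr[o=0]+0.01.
\]
Together with \eqref{eq:key}, this gives $\Pr[o=0]\le0.07$.
\end{proof}

\subsection{Producing Spikes from a Singular Point}

From now on $\phi$ is tame and fails to be analytic at $\tau\in(0,1)$. By (T1), $\tau$ is algebraic.

We will offer a player two lotteries with the same low-order moments. Where $\phi$ is smooth, the player is nearly indifferent between them. Near $\tau$, they are not. Comparing such lotteries is a familiar way to isolate higher-order attitudes to risk \cite{es}. Our lotteries must also be sums of independent coin flips.

For an integer $k\ge2$, Prouhet's theorem \cite{wright} partitions $\{1,\dots,2^k\}$ into sets $P_0,P_1$ with $\sum_{j\in P_0}j^e=\sum_{j\in P_1}j^e$ for $e=0,\dots,k-1$. Let $Y_a=\sum_{j\in P_a}j\,b_j$, where the $b_j$ are independent fair bits. Then $Y_0$ and $Y_1$ lie in $[0,4^k]$ and have the same cumulants, hence the same moments, of every order below $k$. Their laws differ, since only one of them can equal $1$. Define
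\[
\Delta_h\chi(t)=\E\,\chi(t+hY_1)-\E\,\chi(t+hY_0).
\]
This operator annihilates polynomials of degree below $k$. By Taylor's theorem, if $\chi$ is smooth on $[t,t+4^kh]$, then
\begin{equation}\label{eq:taylor}
|\Delta_h\chi(t)|\le\frac{2(4^kh)^k}{k!}\,\sup_{[t,\,t+4^kh]}|\chi^{(k)}|.
\end{equation}

\begin{lemma}\label{lem:bump}
There are a positive multiple $\alpha$ of $1/D$, an integer $k>\alpha+1$, rationals $t_+,t_-$, and positive rationals $\kappa,C,h_0$ such that, for all $0<h\le h_0$:
\begin{enumerate}
\item[(i)] $\pm\Delta_h\phi(\tau+ht)\ge\kappa h^\alpha$ whenever $|t-t_\pm|\le\kappa$;
\item[(ii)] $|\Delta_h\phi(\tau+t)|\le Ch^{\alpha+1}/|t|$ whenever $Ch\le|t|\le h_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (T2), for small $|t|$ we have $\phi(\tau+t)=\sum_{j\ge0}\chi_j(t)$, where $\chi_j(t)$ is a constant multiple of $|t|^{j/D}$ on each side of $0$. Each $\chi_j$ is either a polynomial or not analytic at $0$. By continuity, $\chi_0$ is constant. Not all of them are polynomials, since otherwise $\phi$ would be analytic at $\tau$. Let $\chi=\chi_j$ be the first that is not a polynomial, put $\alpha=j/D>0$, and fix an integer $k>\alpha+1$. Then
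\[
\phi(\tau+t)=\Pi(t)+\chi(t)+O(|t|^{\alpha+1/D}),
\]
where $\Pi$ is a polynomial of degree below $\alpha$. Termwise differentiation gives $\phi^{(k)}(\tau+t)=O(|t|^{\alpha-k})$ for small $t\ne0$. If $|t|\ge2\cdot4^kh$ and $|t|$ is small, then \eqref{eq:taylor} gives
\[
\Delta_h\phi(\tau+t)=O\bigl(h^\alpha(h/|t|)^{k-\alpha}\bigr),
\]
which implies (ii).

Let $G=\Delta_1\chi$, a continuous function on $\mathbb R$. Since $\chi$ is positively homogeneous of degree $\alpha$,
\[
h^{-\alpha}\Delta_h\phi(\tau+ht)=G(t)+O(h^{1/D})
\]
uniformly for $t$ in any fixed bounded interval. So (i) follows once we show that $G$ takes both signs.

Write $G(t)=\sum_e\nu_e\chi(t+e)$, where $\nu_e=\Pr[Y_1=e]-\Pr[Y_0=e]$. At $t=-1$, exactly one summand fails to be analytic, because $\nu_1\ne0$. So $G$ is not identically zero. Let $\hat\chi$ be a primitive of $\chi$. Then $\Delta_1\hat\chi$ is a primitive of $G$. By \eqref{eq:taylor} it is $O(|t|^{\alpha+1-k})$, so it tends to $0$ as $t\to\pm\infty$. If $G$ had only one sign, this primitive would be monotone and therefore zero, a contradiction.
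\end{proof}

A \emph{$J$-coin game} is given by polymatrix wealths $W_p$ and rational \emph{stakes} $t_{p,a,1},\dots,t_{p,a,J}$ for each player $p$ and action $a$. The utilities are
\[
u_p(s)=\E_b\,\phi\Bigl(W_p(s)+\sum_{j=1}^J t_{p,s_p,j}\,b_j\Bigr),
\]
where $b$ is uniform on $\{0,1\}^J$. All arguments of $\phi$ must lie in $[0,1]$. A $0$-coin game is a $\phi$-Polymatrix game.

\begin{lemma}\label{lem:lottery}
There is a constant $J$, depending only on $\phi$, with the following property. From a spike game and a rational $\eta\in(0,1)$, one can construct in polynomial time a $J$-coin game with the same players and actions, and a rational $\lambda>0$, such that every $\lambda\eta$-CCE of the new game is a $2\eta$-CCE of the spike game.
\end{lemma}

\begin{proof}
It suffices to arrange, for every player $i$ and profile $s$, that
\begin{equation}\label{eq:goal}
|u_i(1,s_{-i})-u_i(0,s_{-i})-\lambda d_i|\le\lambda\eta .
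\end{equation}
For each $i$, choose a set $\Lambda_i$ of exactly $128$ integers containing the support of $f_i$. Let $F\ge1$ be an integer bounding all $|f_i|$, and let $\Gamma$ be an integer greater than $|\ell_i(s_{-i})|+\sum_{v\in\Lambda_i}|v|$ for all $i$ and $s$. Below we choose a large integer $M$ and then a small power $h$ of $2^{-D}$. Put
\[
\lambda=2^{-129}\kappa h^\alpha/F,
\]
which is rational, and compute a rational $\tilde\tau$ within $\kappa h$ of $\tau$.

\emph{Tuning the spikes.} By Lemma~\ref{lem:bump}(i), $\Delta_h\phi$ is at least $\kappa h^\alpha$ at $\tilde\tau+ht_+$ and at most $-\kappa h^\alpha$ at $\tilde\tau+ht_-$. For each $v\in\Lambda_i$, the number $2^{129}\lambda f_i(v)$ lies between these bounds. We find a rational $\xi_{i,v}$ between $ht_-$ and $ht_+$ with
\[
|\Delta_h\phi(\tilde\tau+\xi_{i,v})-2^{129}\lambda f_i(v)|\le\lambda\eta/4 .
\]
Bisection does this in polynomial time. At each midpoint, an approximate evaluation by (T3) either certifies this inequality or reveals the sign of the difference. By (T2), $\phi$ is H\"older continuous near $\tau$, so polynomially many steps suffice.

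\emph{Tuning the constant term.} Since $\phi$ is continuous, piecewise analytic and not constant, we can fix a rational $H$ such that $\theta=\tau+H$ lies in $(0,1)$, $\phi$ is analytic at $\theta$, and $\phi'(\theta)\ne0$. Using a difference quotient, compute a rational $\delta$ with $|\delta\phi'(\theta)+2\lambda|\le\lambda\eta/4$. Thus $\delta=O(\lambda)$.

\emph{The game.} Player $i$ has wealth $\tilde\tau+Mh(\ell_i(s_{-i})+\Gamma)$. This is affine in the other players' actions, so it is a sum of edge payoffs. Action $a\in\{0,1\}$ carries the following $J=128+2^{k-1}+1$ coins:
\begin{itemize}
\item for each $v\in\Lambda_i$, a coin $b_v$ with stake $-Mh(\Gamma+v)+\xi_{i,v}$;
\item for each $j\in P_a$, a coin with stake $hj$;
\item one coin with stake $H+a\delta$.
\end{itemize}

Fix $s_{-i}$ and write $\ell=\ell_i(s_{-i})$. Define the random variables
\[
\zeta=\ell+\Gamma-\sum_{v\in\Lambda_i}b_v(\Gamma+v),\qquad
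Z=Mh\zeta+(\tilde\tau-\tau)+\sum_{v\in\Lambda_i}b_v\xi_{i,v}.
\]
Then $\zeta$ is an integer, $Z=Mh\zeta+O(h)$, and $Z=O(Mh\Gamma)$. Conditioning on the last coin gives
\begin{equation}\label{eq:split}
u_i(1,s_{-i})-u_i(0,s_{-i})=\tfrac12\E\,\Delta_h\phi(\tau+Z)+\tfrac12\E\bigl[\phi(\theta+Z+\delta+hY_1)-\phi(\theta+Z+hY_0)\bigr].
\end{equation}

The equation $\zeta=0$ says that $\ell-\sum_vb_vv=\Gamma(\sum_vb_v-1)$. The left side has absolute value below $\Gamma$, so both sides must vanish. Hence $\zeta=0$ exactly when $\ell\in\Lambda_i$, $b_\ell=1$, and all other $b_v$ are $0$. For $\ell\in\Lambda_i$ this has probability $2^{-128}$, and then $\tau+Z=\tilde\tau+\xi_{i,\ell}$. If $\zeta\ne0$, then $|Z|\ge Mh/2$, and Lemma~\ref{lem:bump}(ii) gives $\Delta_h\phi(\tau+Z)=O(h^\alpha/M)$. So the first term of \eqref{eq:split} is within
\[
\lambda\eta/4+O(\lambda F/M)
\]
of $\lambda f_i(\ell)$.

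For the second term, analyticity at $\theta$ gives
\[
\phi(\theta+Z+\delta+hY_1)-\phi(\theta+Z+hY_1)=\delta\phi'(\theta)+O\bigl(\lambda(Mh\Gamma+\lambda)\bigr).
\]
By \eqref{eq:taylor}, we also have $\Delta_h\phi(\theta+Z)=O(h^k)=O(\lambda Fh)$. So the second term is within
\[
\lambda\eta/4+O\bigl(\lambda(Mh\Gamma+\lambda+Fh)\bigr)
\]
of $-\lambda$.

Choose $M=\lceil C'F/\eta\rceil$ for a large constant $C'$. Then choose $h$ so that $Mh\Gamma+\lambda+Fh\le\eta/C'$; a polynomial number of bits suffices. This justifies the uses of Lemma~\ref{lem:bump}. It also keeps all arguments of $\phi$ near $\tau$ or $\theta$, and hence inside $[0,1]$. The two error bounds now give \eqref{eq:goal}.
\end{proof}

\subsection{Replacing Lotteries by Bets}

A correlating device could tie any new player's action to the rest of the profile, so we cannot simply ask a new player to act as a coin. Instead we let a player bet against a bookmaker in a matching pennies game. The bookmaker is given the player's own wealth and remaining lotteries. This makes the bet constant-sum in utility, whatever $\phi$ is.

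\begin{lemma}\label{lem:bet}
Let $J\ge1$. From a $J$-coin game with $n$ players and at most $m$ actions each, one can construct in polynomial time a $(J-1)$-coin game with at most $n(m+1)$ players and at most $2m$ actions each. Each original player's new action consists of an old action and a bit. Every $\eps$-CCE of the new game projects to an $(m+1)\eps$-CCE of the old game.
\end{lemma}

\begin{proof}
Player $p$ now chooses $(s_p,w_p)\in S_p\times\{0,1\}$. For each $p$ and $a\in S_p$, add a bookmaker with action $\beta_{p,a}\in\{0,1\}$, and write $e_{p,a}=w_p\oplus\beta_{p,a}$. When $s_p=a$, player $p$ has wealth
\[
W_p(a,s_{-p})+t_{p,a,J}\,e_{p,a}
\]
and stakes $t_{p,a,1},\dots,t_{p,a,J-1}$. The bookmaker $(p,a)$ always has these same $J-1$ stakes, and has wealth
\[
W_p(a,s_{-p})+\one[s_p=a]\,t_{p,a,J}\,(1-e_{p,a}).
\]
Both wealths are sums of edge payoffs. Every argument of $\phi$ in the new game already occurs in the old one.

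Write $u'_p$ for the new utility of $p$. For $e\in\{0,1\}$, put
\[
v_e=\E_b\,\phi\Bigl(W_p(a,s_{-p})+t_{p,a,J}\,e+\sum_{j<J}t_{p,a,j}\,b_j\Bigr),
\]
so that $u_p(a,s_{-p})=(v_0+v_1)/2$. If $s_p=a$, then $p$ receives $v_{e_{p,a}}$ and the bookmaker $(p,a)$ receives $v_{1-e_{p,a}}$. If $s_p\ne a$, the bookmaker's own action does not affect their utility. So, at every profile, the bookmaker's gain from switching to a uniformly random action is exactly
\[
\one[s_p=a]\,\bigl(u'_p-u_p(s)\bigr).
\]
In an $\eps$-CCE this has expectation at most $\eps$. Summing over $a$ gives $\E u'_p\le\E u_p+m\eps$.

If $p$ switches to $a$ together with a uniformly random bit, then $p$ receives exactly $u_p(a,s_{-p})$. Therefore
\[
\E\,u_p(a,s_{-p})\le\E u'_p+\eps\le\E u_p+(m+1)\eps. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Apply Lemma~\ref{lem:spikehard}, then Lemma~\ref{lem:lottery} with $\eta=\rho/2$, and then Lemma~\ref{lem:bet} a total of $J$ times. Since $J$ is constant, this takes polynomial time. The result is a $\phi$-Polymatrix game with at most $m_\phi=2^{J+1}$ actions per player. Put
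\[
\eps=\lambda\eta\Big/\prod_{j=1}^{J}(2^j+1).
\]
Every $\eps$-CCE of this game projects to a $\rho$-CCE of the spike game.

For (a), take $\mathsf A\equiv0$ and search the support of the explicit equilibrium for a profile that records a sink. For (b), label each action of the distinguished player by its projection $o$.
\end{proof}

\section{Extensions and Future Directions}

\subsection{Exact Versus High-Precision Expectation}\label{sec:nec}

Corollary~\ref{cor:nec} would be false with the original polynomial expectation property in (ii). Take the concave utility $\phi(t)=t/(1+t)$. By Theorem~\ref{thm:main}, an exact CE can be computed in polynomial time. Now let a player receive $2^{-q}s_q$ from opponents $q=1,\dots,n$, who play independent fair bits. The expected utility is
\[
1-\sum_{j=2^n}^{2^{n+1}-1}\frac1j .
\]
Each prime in $[2^n,2^{n+1})$ divides exactly one of these denominators, so it divides the reduced denominator of the sum. By Chebyshev's estimates, that denominator has $\Omega(2^n)$ bits. So the exact expectation cannot even be written down as a fraction in polynomial time.

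\subsection{Other Ways to Combine Edge Payoffs}

Theorem~\ref{thm:main} also covers the $\ell_r$ norm of nonnegative edge payoffs, for each fixed integer $r\geq1$. Raise the payoffs to the power $r$, rescale, and take $\phi(t)=t^{1/r}$. The only possible singularity is at an endpoint, so high-precision equilibria are easy to compute.

The sorted linear functions suggested in \cite{dai} have the exact expectation property, by a standard computation. Fix a player's action, and let $v_1<\dots<v_L$ be the possible values of the edge payoffs $X_q$. The $k$th largest edge payoff equals
\[
v_1+\sum_{l=2}^{L}(v_l-v_{l-1})\,\one[\text{at least $k$ of the $X_q$ are at least $v_l$}].
\]
The law of the number of $X_q\ge v_l$ is given by the coefficients of $\prod_q(\Pr[X_q<v_l]+y\Pr[X_q\ge v_l])$, a polynomial in $y$. Theorem~\ref{thm:pr} therefore applies.

\subsection{Limits of the Dichotomy}

Our hardness results concern high precision and large numbers, and some such restriction is unavoidable. Inverse-polynomial error can be reached by randomized no-regret learning (see \cite{hn}). If the edge payoffs have a polynomially bounded common denominator, the law of a player's wealth can be computed by dynamic programming, and Lemma~\ref{lem:eah} applies to every tame $\phi$.

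Three questions remain. First, our constant $m_\phi$ is very large, and we do not know whether two actions suffice. Second, we used continuity to tune the spikes, so the threshold utility $\one[t\ge\frac12]$ is not covered. Third, our lower bound for sampling applies to problems with a unique answer, whereas the lower bound for explicit equilibria applies to all of $\PPADS$. We do not know whether a polynomial correlated equilibrium scheme for these games would solve all of $\PPAD$.

\end{document}
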